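# Hamiltonian Cycles and Memoryless Median Consensus Over Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when networked agents can learn the median of $N$ distinct numbers, each observed in noise by one agent, while storing only their current estimates. The links are random and i.i.d. in time, and the noise has finite variance. We study *link-wise consensus+innovations* estimators. These have decaying gains, arbitrary nonnegative link weights, and odd monotone nonlinearities shared by all agents, subject to regularity conditions. For odd $N\ge3$, we prove that some estimator in this class converges to the median for all values, noise laws and link probabilities if and only if the graph of possible links is Hamiltonian. In every such estimator, the agents listen along one directed Hamiltonian cycle and ignore all other links. The estimator that succeeds has linear innovations and a shrinking dead zone in its consensus term. When links fail independently, a node-wise version of it succeeds on every connected graph.

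## I. Introduction

Median consensus is a robust alternative to averaging in networked systems. When each agent knows its own value exactly, it can be achieved by total variation regularization [2], discontinuous coupling [3] or distributed quantile recursions [4]. A recent primal-dual method needs only two variables per agent under random gossip [5].

Yu, Chen and Kar [1] consider the harder case in which each agent sees only a noisy stream of observations of its value. Their algorithm, DMED, is a consensus+innovations estimator [6] with clipped innovations, and it converges on every i.i.d. network that is connected on average. Each agent keeps an estimate of the median and also a running average of its own observations. The average has a clear purpose. Clipping the raw observations would steer the network toward a median of the pooled observations, which in general is not the median of the values.

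We ask whether the running average can be removed. Call an estimator *memoryless* if an agent carries only its estimate from one step to the next. We allow a designer to choose the nonlinearities and the link weights with knowledge of the graph of possible links, but without knowledge of the link probabilities.

We make two contributions.

1. For odd $N\ge3$, we determine exactly the graphs on which a memoryless link-wise estimator, defined in Section II, converges to the median for all values, noise laws and link probabilities. They are the Hamiltonian graphs. Moreover, the links that the estimator uses must form a directed Hamiltonian cycle, so using a single additional link destroys the guarantee.
2. We give a memoryless estimator that works on such a cycle and, in a node-wise form, on every connected graph with independent link failures. For odd $N$, every agent follows the sample mean of the agent that holds the median, up to the order of the dead-zone width.

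The impossibility result concerns the stated class. It does not cover arbitrary algorithms with one real variable, which could store several numbers in the digits of one.

The closest earlier work, besides [1], is that of Lee, Trenn and Shim [7, Sec. 4.2.3]. They show that node-wise funnel coupling on a fixed undirected graph can make a continuous-time network approximate a median. Their mechanism is that the agents' disagreements saturate and sum to zero. Our estimator uses this mechanism, together with a dead zone of the kind familiar from [8]. What we add on the positive side is exact almost sure convergence from raw noisy observations over random links, with the error identified to leading order. Memoryless nonlinear estimators of the form we study appear in [9], where all agents observe a common parameter. We know of no earlier result that characterizes the graphs on which such estimators can find a median.

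Section II gives the model and the class of estimators. Section III presents the algorithm and the main results, and Section IV proves them. Section V contains examples.

*Notation:* The agents form the set $[N]=\{1,\dots,N\}$. At time $t$, agent $n$ has neighbor set $\Omega_n(t)$, and $e_{nj}(t)$ is the indicator of $j\in\Omega_n(t)$. In a digraph, an arc $n\to j$ means that $n$ listens to $j$, and $d(n,j)$ is the length of a shortest directed path from $n$ to $j$. A *ring* is a digraph that consists of one directed cycle through all $N$ agents and has no other arcs. Vector inequalities are entrywise.

## II. Problem formulation

We use the observation model of [1]. The values $\theta_1,\dots,\theta_N$ are distinct, and agent $n$ observes
$$\theta_n(t)=\theta_n+w_n(t)+\nu_n(t),\qquad t=0,1,\dots$$
Let $\Theta$ be the set of medians of the values. It is a single point for odd $N$ and an interval for even $N$.

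**Assumption 1.** The networks $G(t)$ are i.i.d. undirected subgraphs of a connected graph $G$ on $[N]$. Every link of $G$ is present with positive probability.

**Remark.** This is connectivity on average, with $G$ the graph of possible links. Two standard cases are *gossip* [10], where exactly one link is present at each time, and *independent failures*, where different links are present independently.

**Assumption 2.** The noises $w_n(t)$ are i.i.d. in time, independent across agents and independent of the networks. They have zero mean and finite variance. Almost surely (a.s.), $|\nu_n(t)|\le v_0(t+1)^{-\delta}$ for constants $v_0,\delta>0$.

A *link-wise estimator* on $G$ is a recursion
$$x_n(t+1)=x_n(t)+\beta_t\sum_{j\in\Omega_n(t)}a_{nj}\,\psi_t\big(x_j(t)-x_n(t)\big)+\alpha_t\,\phi_t\big(\theta_n(t)-x_n(t)\big)\tag{1}$$
that satisfies Assumption 3 below. The weights $a_{nj}\ge0$ vanish off the links of $G$ and need not be symmetric. The arcs $n\to j$ with $a_{nj}>0$ form the *listening digraph* $H$.

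**Assumption 3.** The gains are $\alpha_t=\alpha_0(t+1)^{-\tau_1}$ and $\beta_t=\beta_0(t+1)^{-\tau_2}$, with $\alpha_0,\beta_0>0$ and $0<\tau_2\le\tau_1\le1$. There are constants $t_0\ge1$ and $c_0$ such that, for $t\ge t_0$:

- (a) $\phi_t$ is odd and nondecreasing, and $\phi_t(1)=1$.
- (b) $\psi_t$ is odd, nondecreasing, $1$-Lipschitz and not identically zero.
- (c) For each $u>0$, the ratio $\beta_t\psi_t(u)/\alpha_t$ is nondecreasing in $t$, and $\psi_{t+1}(u)\le\psi_t(u)+c_0u/t$.

**Remark.** Condition (c) says that consensus does not weaken relative to innovation and that $\psi_t$ varies slowly. It holds whenever $\psi_t$ does not depend on $t$. The functions $\phi_t$ may be discontinuous and may vary arbitrarily with $t$. The class contains DMED with raw observations in place of its running averages, once the clipping level is absorbed into $\alpha_t$. It also contains the scalar estimators of [9] with Lipschitz nonlinearities and noiseless links.

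An estimator is *consistent on $G$* if $\operatorname{dist}(x_n(t),\Theta)\to0$ a.s. for every $n$, for all distinct values and all networks and noises that satisfy Assumptions 1–2. The initial estimates are fixed and arbitrary.

## III. Algorithm and main results

DMED clips the innovation and keeps consensus linear. We keep the innovation linear, so that the estimate itself averages the noise, and we apply to the consensus term the dead zone
$$\operatorname{dz}_\gamma(u)=\operatorname{sign}(u)\max\{|u|-\gamma,0\}.$$

Let $H$ be a strongly connected digraph on $[N]$ whose arcs lie on links of $G$. Suppose that $H$ is *balanced*, meaning that each in-degree equals the corresponding out-degree. Let $\mathcal N_n$ be the set of out-neighbors of $n$, and put
$$(Lx)_n=\sum_{j\in\mathcal N_n}(x_n-x_j).$$
Let $\chi_n(t)$ be the indicator of $\mathcal N_n\subseteq\Omega_n(t)$. The *dead-zone estimator* is
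$$x_n(t+1)=x_n(t)-\beta_t\,\chi_n(t)\operatorname{dz}_{\gamma_t}\big((Lx(t))_n\big)+\frac{\theta_n(t)-x_n(t)}{t+1},\tag{2}$$
where $\beta_t=\beta_0(t+1)^{-\tau_2}$ and $\gamma_t=\gamma_0(t+1)^{-\tau_3}$, with
$$\beta_0,\gamma_0,\tau_2,\tau_3>0,\qquad \tau_2+\tau_3<1.$$
When $H$ is a ring, (2) has the link-wise form (1).

**Remark.** On a ring, the gaps between each agent and the agent it listens to sum to zero. Agents with values above the common estimate drift up until their gap is about $\gamma_t$. Those with values below it drift down until their gap is about $-\gamma_t$. The gaps can balance only at a median.

Our main result says that, among link-wise estimators, no other listening digraph works.

**Theorem 1.** *Let $N\ge3$ be odd and let $G$ be connected. A consistent link-wise estimator on $G$ exists if and only if $G$ has a Hamiltonian cycle. The listening digraph of every consistent link-wise estimator is a ring. Both statements remain true if consistency is required only under gossip, or only under independent failures.*

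The failure for other digraphs is strong. We construct an instance with uniform noise and no bias on which convergence to the median has probability zero. In particular, for odd $N\ge3$, no link-wise estimator with symmetric weights is consistent on any graph.

To describe the error of (2), number the agents so that $\theta_1<\dots<\theta_N$. The algorithm does not use this numbering. Put
$$m_-=\lceil N/2\rceil,\qquad m_+=\lfloor N/2\rfloor+1,\qquad \hat\theta_m(t)=\frac1t\sum_{s<t}\theta_m(s).$$
Let $h^{m}\in\mathbb R^N$ solve
$$h^m_m=0,\qquad (Lh^m)_n=\operatorname{sign}(n-m)\quad(n\ne m).\tag{3}$$
The solution exists and is unique by the maximum principle, since $H$ is strongly connected.

**Theorem 2.** *Let Assumptions 1–2 hold. Let $H$ be strongly connected and balanced, with $\mathbb P(\chi_n(t)=1)>0$ for all $n$. Suppose that $\mathbb E|w_n(t)|^p<\infty$ for all $n$ and some $p\ge2$, and that $\tau_3\le1-1/p$. Then the iterates of (2) satisfy, a.s. and for every $n$,*
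$$\hat\theta_{m_-}(t)+\gamma_t\big(h^{m_-}_n-o(1)\big)\;\le\;x_n(t)\;\le\;\hat\theta_{m_+}(t)+\gamma_t\big(h^{m_+}_n+o(1)\big).\tag{4}$$
*In particular, $\operatorname{dist}(x_n(t),\Theta)\to0$ a.s.*

The condition on $\chi_n$ holds for a ring under any network that satisfies Assumption 1. Under independent failures it also holds for the digraph that contains both directions of every link of $G$. In that case an agent needs to know only its degree in $G$.

With $\tau_3=1/2$, finite variance suffices, and the law of the iterated logarithm gives
$$\operatorname{dist}(x_n(t),\Theta)=O\big(t^{-\delta}+\sqrt{t^{-1}\log\log t}\,\big)\quad\text{a.s.}$$
For comparison, [1] proves the rate $o(t^{-\tau})$ for $\tau<\min\{\delta,1\}/2$, on a larger class of networks. On the networks of Theorem 2, removing the running average therefore costs nothing in the guaranteed rate.

For odd $N$, the two sides of (4) agree to leading order. Write $m=m_-=m_+$. If $p>2$, $\tau_3>1/2$ and $\delta>1/2$, then every $\sqrt t\,(x_n(t)-\theta_m)$ converges in distribution to a centered normal variable with variance $\operatorname{Var}w_m(0)$. An observer who was told which agent holds the median, and who averaged that agent's observations, would obtain the same limit.

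## IV. Proofs of Theorems 1 and 2

Both proofs compare the estimates with a moving upper barrier. Lemma 1 controls the noise in these barriers, and Lemma 2 builds the barrier for the dead-zone estimator. Lemmas 3 and 4 show that every strongly connected digraph of odd order, other than a ring, carries a configuration that we call a trap. Lemma 5 turns a trap into a barrier that pushes the estimates away from the median.

We begin with a standard type of estimate for Lindley's recursion [11].

**Lemma 1.** *Let $\zeta(t)$, $t\ge t_0$, be independent, with $\mathbb E\zeta(t)\le-\mu<0$ and $\mathbb E\zeta(t)^2\le v$. Suppose that $\zeta(t)=o(t^q)$ a.s. for some $q>0$. Define*
$$R(t_0)=0,\qquad R(t+1)=\max\{0,R(t)+\zeta(t)\}.\tag{5}$$
*Then $R(t)=o(t^q)$ a.s.*

*Proof.* We have $R(t)=\max_{t_0\le s\le t}\sum_{i=s}^{t-1}\zeta(i)$. Fix $\epsilon>0$. For large $t$, put
$$b=\epsilon t^q,\qquad \lambda=\frac{\log b}{2b},\qquad \zeta'(i)=\min\{\zeta(i),b\}.$$
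The inequality $e^u\le1+u+\tfrac12u^2e^{\max\{u,0\}}$ gives
$$\mathbb E\,e^{\lambda\zeta'(i)}\le1-\lambda\mu+\tfrac12\lambda^2v\sqrt b\le1$$
for large $t$, because $\lambda\sqrt b\to0$. By Markov's inequality and a union bound,
$$\mathbb P\Big(\max_s\sum_{i=s}^{t-1}\zeta'(i)>6b/q\Big)\le t\,b^{-3/q}=\epsilon^{-3/q}t^{-2}.$$
Almost surely, for all large $t$, we have $\zeta'(i)=\zeta(i)$ for every $i<t$. The Borel–Cantelli lemma gives $\limsup R(t)/t^q\le6\epsilon/q$ a.s., and $\epsilon$ is arbitrary. ∎

**Lemma 2.** *Under the hypotheses of Theorem 2, with $m=m_+$, a.s.*
$$\limsup_{t\to\infty}\frac{x_n(t)-\hat\theta_m(t)}{\gamma_t}\le h^m_n\qquad\text{for all }n.$$

*Proof.* *Step 1: rescaling.* Put $Y_n(t)=t\,(x_n(t)-\hat\theta_m(t))$, $\Gamma_t=t\gamma_t$ and $b_t=(t+1)\beta_t/t$. Multiplying (2) by $t+1$ gives
$$Y_n(t+1)=Y_n(t)-b_t\chi_n(t)\operatorname{dz}_{\Gamma_t}\big((LY(t))_n\big)+\theta_n(t)-\theta_m(t).\tag{6}$$
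Once $Nb_t\le1$, the right side is nondecreasing in every coordinate of $Y(t)$. The choice of exponents gives $b_t\Gamma_t\to\infty$, $\Gamma_t\to\infty$ and $\Gamma_{t+1}-\Gamma_t\to0$.

*Step 2: the barrier.* Fix $0<\rho\le1/N$. Let $g$ solve
$$g_m=0,\qquad (Lg)_n=\operatorname{sign}(n-m)+\rho\quad(n\ne m).$$
Since $H$ is balanced, the entries of $Lg$ sum to zero. Hence
$$(Lg)_m=(2m-1-N)-(N-1)\rho\ge-1+\rho.$$

Let $\Delta$ be the smallest gap between two values. For $n\ne m$, define
$$\zeta_n(t)=\theta_n-\theta_m+w_n(t)-w_m(t)+\Delta/2-K\chi_n(t)\mathbf 1\{n>m\}.$$
Choose $K>0$ so large that all these variables have negative mean. The moment assumption and the Borel–Cantelli lemma give $\zeta_n(t)=o(t^{1/p})$ a.s. Let $R_n$ be the process (5) driven by $\zeta_n$, and let $R_m=0$. Lemma 1 and $\tau_3\le1-1/p$ give $R_n(t)=o(\Gamma_t)$ a.s. Define
$$X_n(t)=C+\Gamma_tg_n+R_n(t).$$

*Step 3: comparison.* Almost surely there is a time $T$, not depending on $C$, after which (6) is monotone and
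$$b_t\operatorname{dz}_{\Gamma_t}\big((LX(t))_n\big)\ge K\,\mathbf 1\{n>m\},\qquad \nu_n(t)-\nu_m(t)\le\Delta/2+(\Gamma_{t+1}-\Gamma_t)g_n$$
for all $n$. The first inequality holds because, for large $t$, $(LX(t))_n$ is at least $(1+\rho/2)\Gamma_t$ when $n>m$ and at least $-\Gamma_t$ when $n\le m$.

Choose $C$ so that $Y(T)\le X(T)$. If $t\ge T$ and $Y(t)\le X(t)$, then (6) gives, for $n\ne m$,
$$Y_n(t+1)\le X_n(t)+\zeta_n(t)+(\Gamma_{t+1}-\Gamma_t)g_n\le X_n(t+1).$$
It also gives $Y_m(t+1)\le X_m(t)=X_m(t+1)$. Thus $Y(t)\le X(t)$ for all $t\ge T$, and $\limsup Y_n(t)/\Gamma_t\le g_n$. Finally, $g\to h^m$ as $\rho\to0$ along a sequence. ∎

We turn to digraphs. For $z\in\mathbb R^N$, define the largest descent and the largest ascent at $n$ by
$$D_n(z)=\max_{n\to j}(z_n-z_j),\qquad U_n(z)=\max_{n\to j}(z_j-z_n).$$
For the rest of this section's lemmas, $N=2k+1\ge3$.

**Lemma 3.** *Let $H$ be strongly connected, not a ring, and without directed cycles of even length. Then there is $y\in\mathbb Z^N$ such that at least $k+1$ nodes have $D_n(y)\ge1$, and every node with $D_n(y)<1$ has $U_n(y)\le1$.*

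*Proof.* *Step 1: two nonadjacent nodes have a common out-neighbor.* (Digraphs in which no such pair exists are studied in [12].) Since $H$ is not a ring, some node $v$ has two in-neighbors $a$ and $b$. If they are nonadjacent, we are done. Otherwise, say $a\to b$.

Let $Q$ be a shortest directed path from $v$ to $a$. If $Q$ avoided $b$, we could close it by $a\to v$ and by $a\to b\to v$. This would give cycles of consecutive lengths, one of them even. So $Q$ contains $b$. Let $c$ be the predecessor of $b$ on $Q$.

There is no arc $c\to a$, because $Q$ is shortest. If there were an arc $a\to c$, we could close the part of $Q$ from $b$ to $a$ by $a\to b$ and by $a\to c\to b$, again obtaining an even cycle. Thus $a$ and $c$ are nonadjacent, and both have the out-neighbor $b$.

*Step 2: distance labelings.* For each node $r$, define
$$y^r_n=\min\{d(r,n),d(n,r)\},\qquad A_r=\{n\ne r:\ d(n,r)\le d(r,n)\}.$$
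If $n\in A_r$, the first arc of a shortest path from $n$ to $r$ shows that $D_n(y^r)\ge1$. If $n\notin A_r$, then $y^r_n=d(r,n)$, and so $U_n(y^r)\le1$. Therefore $y^r$ proves the lemma if $|A_r|\ge k+1$.

*Step 3: counting.* Suppose that $|A_r|\le k$ for all $r$. For each of the $Nk$ unordered pairs $\{r,n\}$, at least one of $n\in A_r$ and $r\in A_n$ holds. It follows that exactly one holds, and that $|A_r|=k$ for every $r$.

Name the two nodes from Step 1 as $r$ and $n$ in such a way that $n\notin A_r$. Then $y^r_n=d(r,n)\ge2$, while $y^r$ is at most $1$ at their common out-neighbor. Hence $D_n(y^r)\ge1$. The $k+1$ nodes of $A_r\cup\{n\}$ show that $y^r$ has the required property. ∎

Say that $z\in\mathbb R^N$ *holds* node $n$ if
$$D_n(z)\ge\max\{1,U_n(z)\}.$$
Call $z$ a *trap* if it holds at least $k+1$ nodes and every other node has $U_n(z)\le1$. In a trap, a majority of the agents can be pulled down by suitable link probabilities, while the remaining agents feel only a limited upward pull.

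**Lemma 4.** *Every strongly connected digraph $H$ on $2k+1$ nodes that is not a ring has a trap. If $H$ has an even directed cycle, the trap can be chosen so that $U_n(z)\le0$ at every held node.*

*Proof.* *Step 1: even cycles.* Suppose that $H$ has an even directed cycle. Select the arcs of this cycle. At every other node, select the first arc of a shortest path to the cycle. Color the cycle alternately, and extend the coloring so that the two ends of each selected arc differ. The indicator vector of the larger color class is a trap of the stated kind.

From now on, $H$ has no even directed cycle.

*Step 2: a fixed point.* Take $y$ from Lemma 3. Partition the nodes as $A\cup\{m\}\cup B$, with $|A|=|B|=k$ and $D_n(y)\ge1$ on $A\cup\{m\}$. Write $\underline z_n$ and $\overline z_n$ for the minimum and maximum of $z$ over the out-neighbors of $n$. Using the midrange operator of tug-of-war games [13], define $\Phi_m(z)=0$ and
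$$\Phi_n(z)=\begin{cases}\max\{\underline z_n+1,\ (\underline z_n+\overline z_n)/2\},&n\in A,\\[2pt] \min\{\overline z_n-1,\ (\underline z_n+\overline z_n)/2\},&n\in B.\end{cases}$$
The map $\Phi$ is continuous and order preserving.

Let $f_n=2^N-2^{N-d(n,m)}$. For $n\ne m$, we have $\underline f_n=2^N-2^{N-d(n,m)+1}$ and $\overline f_n\le2^N$. So both $\underline f_n+1$ and $(\underline f_n+\overline f_n)/2$ are at most $f_n$. It follows that $\Phi(f)\le f$ and $\Phi(-f)\ge-f$.

By Brouwer's theorem, $\Phi$ has a fixed point $z$ in the box $[-f,f]$. The fixed point equations say that
$$D_n(z)=\max\{1,U_n(z)\}\ \ (n\in A),\qquad U_n(z)=\max\{1,D_n(z)\}\ \ (n\in B).\tag{7}$$
Thus $z$ holds all of $A$, and $-z$ holds all of $B$. Also, for either sign, each node of $A\cup B$ is held by $\pm z$ or satisfies $U_n(\pm z)\le1$.

*Step 3: one of $z$ and $-z$ is a trap.* Suppose that neither is. If an arc $m\to j$ had $|z_m-z_j|>1$, then one of $z$ and $-z$ would hold $m$ and would be a trap. So $|z_m-z_j|\le1$ on all arcs leaving $m$.

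If an arc $n\to j$ with $n\ne m$ had $|z_n-z_j|>1$, then (7) would give $D_n(z)=U_n(z)>1$. Both $z$ and $-z$ would hold $n$, and again one of them would be a trap. Therefore $|z_n-z_j|\le1$ on every arc, and (7) gives $U_n(z)=1$ on $B$.

Let $M$ be the set of nodes at which $z-y$ is maximal, and take $n\in M$. There are two cases.

- If $D_n(y)\ge1$, choose $n\to j$ with $y_j\le y_n-1$. Since $z_j\ge z_n-1$, maximality forces $j\in M$ and $z_j=z_n-1$.
- If $D_n(y)<1$, then $n\in B$ and $U_n(y)\le1$. Choose $n\to j$ with $z_j=z_n+1$. Since $y_j\le y_n+1$, we have $j\in M$.

Following these arcs, we find a directed cycle in $M$ along which $z$ changes by $\pm1$ at every step. Its length is even, a contradiction. ∎

**Lemma 5.** *Let $N=2k+1\ge3$. Consider a link-wise estimator on $G$ whose listening digraph is strongly connected and is not a ring. There are positive link probabilities summing to one, and distinct values with a positive median, with the following property. Let $\nu_n=0$ and let the noises be uniform on $[-\frac12,\frac12]$. Then, for every network with these link probabilities and every initial state, a.s. $\min_nx_n(t)<0$ infinitely often.*

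*Proof.* *Step 1: the network.* Take the trap $z$ from Lemma 4, and translate it so that $z\le0$. Let $S$ be its set of held nodes. For each $n\in S$, fix an arc $n\to j(n)$ with $z_n-z_{j(n)}=D_n(z)$, and call the link $\{n,j(n)\}$ *favored*.

No ascending arc that leaves a node of $S$ lies on a favored link. Indeed, such an arc would belong to a directed cycle of length two. But in that case Lemma 4 provides a trap with no ascending arc leaving $S$.

Let $\underline a$ be the smallest positive weight, and let $\bar a=\max_n\sum_ja_{nj}$. Give each favored link probability $\pi$, and every other link of $G$ probability $\pi\underline a/(2\bar a)$. Choose $\pi$ so that the probabilities sum to one.

*Step 2: the scales.* Fix $u_0>0$ with $\psi_{t_0}(u_0)>0$, and put
$$\kappa=\min\Big\{\frac1{2\bar a},\ \frac{\beta_{t_0}\psi_{t_0}(u_0)}{\alpha_{t_0}}\Big\}.$$
For $t\ge t_0$, let $\eta_t$ be the least $u>0$ with $\beta_t\psi_t(u)=\kappa\alpha_t$. By Assumption 3, $\eta_t$ exists, is nonincreasing and is at most $u_0$.

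Set $r_n=D_n(z)$ for $n\in S$ and $r_n=1$ for $n\notin S$. Then $r_n\ge\max\{1,U_n(z)\}$ for all $n$. Define
$$F_n(t)=\beta_t\psi_t(\eta_tr_n)\ \ge\ \kappa\alpha_t.$$
Equality holds for $n\notin S$. Assumption 3(c) gives $F_n(t+1)\le F_n(t)+c_0\beta_tu_0r_n/t$. Since $\alpha_t\ge\alpha_0/(t+1)$, there is a constant $c_1\ge0$ such that
$$F_n(t+1)\le(1+c_1\beta_t)F_n(t).\tag{8}$$

*Step 3: the values.* Put $\epsilon=\min\{1/2,\ \kappa\pi\underline a/8\}$. Choose distinct values in $(0,\epsilon)$ for the agents in $S$, and in $(-3,-2)$ for the others. Since $|S|\ge k+1$, the median is positive. Define
$$\xi_n(t)=\sum_{j:\,z_j>z_n}a_{nj}e_{nj}(t)-a_{nj(n)}e_{nj(n)}(t)+\frac{\alpha_t}{F_n(t)}\,\phi_t\big(\epsilon+w_n(t)\big)\qquad(n\in S),$$
and $\xi_n(t)=\bar a-1/\kappa$ for $n\notin S$.

Whenever $x_n(t)\ge0$, we have
$$\beta_t\sum_ja_{nj}e_{nj}(t)\,\psi_t\big(\eta_t(z_j-z_n)\big)+\alpha_t\phi_t\big(\theta_n(t)-x_n(t)\big)\le F_n(t)\,\xi_n(t).\tag{9}$$
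For $n\in S$, this holds because each ascent is at most $r_n$, the descent to $j(n)$ equals $r_n$, and $\psi_t$ is odd and nondecreasing. For $n\notin S$, the first term is at most $\bar aF_n(t)$. The second is at most $-\alpha_t=-F_n(t)/\kappa$, because $\theta_n(t)-x_n(t)\le-1$.

For each $n$, the variables $\xi_n(t)$ are independent in time and uniformly bounded. Since $\phi_t$ is odd and nondecreasing with $\phi_t(1)=1$,
$$0\le\mathbb E\,\phi_t(\epsilon+w_n(t))=\int_{1/2-\epsilon}^{1/2+\epsilon}\phi_t(u)\,du\le2\epsilon.$$
For $n\in S$, Step 1 now gives
$$\mathbb E\,\xi_n(t)\le\frac{\pi\underline a}{2}-\pi\underline a+\frac{2\epsilon}{\kappa}\le-\frac{\pi\underline a}{4}.$$
For $n\notin S$, we have $\xi_n(t)\le-\bar a$. Thus $\mathbb E\,\xi_n(t)\le-3c$ for all $n$, where $c=\pi\underline a/12$.

*Step 4: a falling barrier.* Let $R_n$ be the process (5) driven by $\xi_n(t)+2c$, and let $\lambda_t=t^{\tau_2/2}$. By Lemma 1, $R_n(t)=o(\lambda_t)$ a.s. for all $n$. Fix a sample path on which this holds, and suppose that $x(t)\ge0$ for all large $t$. Choose $T\ge t_0$ such that, for all $t\ge T$ and all $n$,
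$$x_n(t)\ge0,\qquad R_n(t)\le\lambda_t,\qquad \bar a\beta_t\le1,$$
$$\bar a\beta_t\lambda_t+c_1\beta_t\lambda_{t+1}+\lambda_{t+1}-\lambda_t\le c.\tag{10}$$
Define
$$X_n(t)=C-c\kappa\sum_{s=T}^{t-1}\alpha_s+\eta_tz_n-F_n(t)\big(\lambda_t-R_n(t)\big),$$
with $C$ so large that $x(T)\le X(T)$.

Suppose that $t\ge T$ and $x(t)\le X(t)$. The sum of the first two terms on the right of (1) is nondecreasing in every coordinate of $x(t)$, because $\bar a\beta_t\le1$. We may therefore replace $x(t)$ by $X(t)$ in those two terms. Moreover,
$$X_j(t)-X_n(t)\le\eta_t(z_j-z_n)+F_n(t)\lambda_t.$$
The Lipschitz property of $\psi_t$ and (9) give
$$x_n(t+1)\le X_n(t)+F_n(t)\big(\xi_n(t)+\bar a\beta_t\lambda_t\big).$$

On the other hand, $\kappa\alpha_t\le F_n(t)$, $(\eta_{t+1}-\eta_t)z_n\ge0$ and $R_n(t+1)-R_n(t)\ge\xi_n(t)+2c$. Together with (8), these give
$$X_n(t+1)\ge X_n(t)+F_n(t)\big(\xi_n(t)+c-(\lambda_{t+1}-\lambda_t)-c_1\beta_t\lambda_{t+1}\big).$$
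By (10), $x(t+1)\le X(t+1)$. Induction yields
$$x_n(t)\le C-c\kappa\sum_{s=T}^{t-1}\alpha_s\longrightarrow-\infty,$$
which contradicts $x_n(t)\ge0$. ∎

*Proof of Theorem 2.* Lemma 2 is the upper bound in (4). Negating the estimates and the observations preserves (2) and reverses the order of the values. Applying Lemma 2 to the negated system gives the lower bound. By the strong law of large numbers, $\hat\theta_{m_\pm}(t)\to\theta_{m_\pm}$ a.s., and $\Theta=[\theta_{m_-},\theta_{m_+}]$. ∎

*Proof of Theorem 1.* Suppose that $G$ has a Hamiltonian cycle. Orient it and run (2) on the resulting ring, with $\tau_2=1/4$ and $\tau_3=1/2$. This is (1) with unit weights on the ring, $\alpha_t=1/(t+1)$, $\phi_t(u)=u$ and $\psi_t=\operatorname{dz}_{\gamma_t}$.

Assumption 3 holds. Parts (a) and (b) are immediate. Both $\beta_t/\alpha_t$ and $\psi_t(u)$ are nondecreasing in $t$ for $u>0$. The difference $\psi_{t+1}(u)-\psi_t(u)$ is zero for $0<u\le\gamma_{t+1}$, and otherwise it is at most $\gamma_t-\gamma_{t+1}\le u/t$. Theorem 2 with $p=2$ shows that the estimator is consistent.

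Conversely, consider a link-wise estimator whose listening digraph $H$ is not a ring. If $H$ is strongly connected, Lemma 5 gives an instance on which convergence to the median has probability zero. Its link probabilities can be realized both by gossip and by independent failures.

If $H$ is not strongly connected, some nonempty proper set $W$ of agents has no outgoing arc. Choose $i\notin W$. Fix any admissible network, uniform noise and zero bias. Give $k$ of the other agents negative values, and give the remaining $k$ values greater than $1$. Then the median is $\theta_i$ for every $\theta_i\in(0,1)$. The estimates in $W$ do not depend on $\theta_i$, so the events that they converge to different choices of $\theta_i$ are disjoint. All but countably many of these events have probability zero.

Hence every consistent link-wise estimator listens along a ring, and that ring is a Hamiltonian cycle of $G$. ∎

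## V. Examples

*A triangle.* Let $\theta_1<\theta_2<\theta_3$ and use the ring $1\to2\to3\to1$. The solution of (3) is $h^2=(-1,0,0)$. Under the hypotheses of Theorem 2, agents 2 and 3 follow $\hat\theta_2(t)$ to within $o(\gamma_t)$, and agent 1 stays about $\gamma_t$ below them. Adding any one reverse arc, with any positive weight, makes the link-wise estimator inconsistent.

*Two triangles with a common node.* Take the directed cycles $0\to1\to2\to0$ and $0\to3\to4\to0$. This digraph is balanced and has no even cycle. The vector
$$(z_0,z_1,z_2,z_3,z_4)=(0,2,1,-2,-1)$$
is a trap that holds nodes $0$, $1$ and $2$. Node $0$ has an ascent and a descent of the same size, so the link probabilities decide which one prevails. This is where the proof uses the fact that the designer does not know those probabilities.

*A grid.* The $3\times3$ grid is bipartite and has odd order, so it is not Hamiltonian. By Theorem 1, no link-wise estimator is consistent on it, even when links fail independently. On the same networks, Theorem 2 shows that (2) converges when each agent uses all of its links. Here it matters whether the nonlinearity is applied before or after the disagreements are summed.

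## VI. Conclusion

We have studied whether dynamic median consensus can be achieved without local averaging. For an odd number $N\ge3$ of agents and link-wise estimators satisfying Assumption 3, it can be achieved for all link probabilities exactly on Hamiltonian graphs, and only by listening along a ring. Under independent link failures, a node-wise dead zone achieves it on every connected graph.

Two extensions of Theorem 1 remain open. For even $N$, the median of any $N-1$ values already lies in $\Theta$, and we have not characterized the graphs that admit a consistent link-wise estimator. We also do not know whether Hamiltonicity remains necessary when each link may have its own nonlinearity.

## References

[1] S. Yu, Y. Chen, and S. Kar, "Dynamic median consensus over random networks," arXiv:2110.05317, 2021.

[2] W. Ben-Ameur, P. Bianchi, and J. Jakubowicz, "Robust distributed consensus using total variation," *IEEE Trans. Automatic Control*, vol. 61, 2016.

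[3] M. Franceschelli, A. Giua, and A. Pisano, "Finite-time consensus on the median value with robustness properties," *IEEE Trans. Automatic Control*, vol. 62, 2017.

[4] J. Lee, C. Tepedelenlioglu, and A. Spanias, "Consensus-based distributed quantile estimation in sensor networks," arXiv:1805.00154, 2018.

[5] A. van Elst, O. Fercoq, I. Colin, and S. Clémençon, "Fast and efficient asynchronous gossip algorithm for robust and non-smooth convex decentralized learning," arXiv:2601.20571, 2026.

[6] S. Kar, J. M. F. Moura, and K. Ramanan, "Distributed parameter estimation in sensor networks: Nonlinear observation models and imperfect communication," *IEEE Trans. Information Theory*, vol. 58, 2012.

[7] J. G. Lee, S. Trenn, and H. Shim, "Synchronization with prescribed transient behavior: Heterogeneous multi-agent systems under funnel coupling," *Automatica*, vol. 141, 2022. Extended version: arXiv:2012.14580.

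[8] D. Bauso, L. Giarré, and R. Pesenti, "Consensus for networks with unknown but bounded disturbances," *SIAM J. Control and Optimization*, vol. 48, 2009.

[9] M. Vukovic, D. Jakovetic, D. Bajovic, and S. Kar, "Nonlinear consensus+innovations under correlated heavy-tailed noises: Mean square convergence rate and asymptotics," *SIAM J. Control and Optimization*, vol. 62, 2024.

[10] S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah, "Randomized gossip algorithms," *IEEE Trans. Information Theory*, vol. 52, 2006.

[11] D. V. Lindley, "The theory of queues with a single server," *Proc. Cambridge Philosophical Society*, vol. 48, 1952.

[12] J. Bang-Jensen, J. Huang, and E. Prisner, "In-tournament digraphs," *J. Combinatorial Theory, Series B*, vol. 59, 1993.

[13] Y. Peres, O. Schramm, S. Sheffield, and D. B. Wilson, "Tug-of-war and the infinity Laplacian," *J. American Mathematical Society*, vol. 22, 2009.
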